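\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Prune}{\mathrm{Prune}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\title{Properly learning sums of Bernoullis: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of properly learning a sum of $n$ independent Bernoulli
random variables with unknown means. Daskalakis, Diakonikolas and Servedio showed
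that total variation error $\eps$ can be achieved with $\poly(1/\eps)$ samples in
time $n^3\cdot\poly(1/\eps)+n\cdot(1/\eps)^{O(\log^2(1/\eps))}$.

We give a short, self-contained proof of their theorem, with
$O(\log(1/\eps)/\eps^2)$ samples and time $n^3+(1/\eps)^{O(\log(1/\eps))}$.
The algorithm estimates the mean, the variance and a few Fourier coefficients of
the target, and fits a sum of a few binomials to these numbers by dynamic
programming. The proof needs no cover theorem, no Poisson or normal approximation,
no series expansion and no solver for polynomial systems.
\end{abstract}

\section{Introduction}

We study the following learning problem. Let $X=X_1+\cdots+X_n$, where the $X_i$
are independent Bernoulli random variables with unknown means. The learner is given
$n$, an accuracy parameter $\eps$, and independent samples of $X$. It must output a
vector $\hat p\in[0,1]^n$ such that the sum of independent Bernoullis with means
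$\hat p_1,\dots,\hat p_n$ is within total variation distance $\eps$ of $X$. Such a
learner is called \emph{proper}, since its hypothesis has the same form as the
target.

The main theorem of \citet[Theorem~4]{DDS11} gives a proper learner that succeeds
with probability $9/10$, uses $\poly(1/\eps)$ samples regardless of $n$, and runs
in time
\[
n^3\cdot\poly(1/\eps)+n\cdot(1/\eps)^{O(\log^2(1/\eps))}.
\]
Their sample bound is $O(\eps^{-c})$ for any fixed $c>8$. Our purpose is to give an
elementary proof of this theorem.

\subsection{Motivation and connection to prior work}

A simple \emph{non-proper} learner is known: \citet{DKS16a} showed that it is
enough to estimate $O(\log(1/\eps))$ Fourier coefficients of $X$. The harder part
of the theorem is to find, within the time bound, an actual sum of Bernoullis that
fits the data. The proofs we know do this in one of two ways.

\smallskip\noindent
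{\bf Proofs through covers.} The original proof, and its refinement in
\citet{DDS12}, start from the cover theorem of \citet{DP15}. That theorem rests on
three approximation theorems obtained by Stein's method (Poisson, binomial and
translated Poisson), and on a moment-matching theorem derived from Roos's
Krawtchouk expansion. The cover contains two kinds of distributions, and the learner
needs a separate procedure for each. \citet{DKS16a} construct a smaller cover from
Taylor approximations to the logarithm of the Fourier transform, with additional
work for roots near the unit circle.

\smallskip\noindent
{\bf A proof through polynomial systems.} The work closest to ours is
\citet{DKS16b}. They show that the target is close to a sum of Bernoullis with
$O(\log(1/\eps))$ distinct means, and they fit such a sum to estimated Fourier
coefficients. Their argument treats large variance separately and splits the means
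into ranges. It passes from Fourier coefficients to power sums of the means by
Taylor expansion, applies a theorem of \citet{Rie12} on symmetric polynomials, and
solves the resulting systems of inequalities by Renegar's algorithm. Their learner
and that of \citet{DDS12} output succinct hypotheses, and both are much faster than
ours as functions of $n$. Our aim is only to simplify the proof of the original
theorem.

\subsection{Our result and techniques}

We assume throughout, without loss of generality, that $0<\eps\le 1/2$. The
following statement implies the theorem of \citet{DDS11}.

\begin{theorem}[Proper learning from constantly many samples]\label{thm:main}
Let $X$ be a sum of $n$ independent Bernoullis. There is an algorithm that draws
$O(\log(1/\eps)/\eps^2)$ samples of $X$, runs in time
$n^3+(1/\eps)^{O(\log(1/\eps))}$, and outputs $\hat p\in[0,1]^n$ with the following
guarantee. With probability at least $9/10$, the sum $Y$ of independent Bernoullis
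with means $\hat p_1,\dots,\hat p_n$ satisfies $\dtv(X,Y)\le\eps$.
\end{theorem}

The whole proof works with one vector, the \emph{sketch} of a distribution, which
lists its mean, its variance and $O(\log(1/\eps))$ Fourier coefficients. The sketch
is easy to estimate (Lemma~\ref{lem:estimate}), and it determines a sum of
Bernoullis up to small error (Lemma~\ref{lem:tv}). Two further properties let us
fit it directly.

First, the sketch is determined by a few \emph{linear} functionals of the
distribution. An extreme point argument then shows that $X$ has exactly the same
sketch as some sum of $O(\log(1/\eps))$ binomials (Lemma~\ref{lem:few}).

Second, errors in the sketch at most \emph{add} under independent sums. We can
therefore build candidates one binomial at a time, keeping a single candidate in
each cell of a grid on the space of sketches (Lemma~\ref{lem:list}). Adding one
Bernoulli at a time would require cells of side about $\eps/n$, and there are
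$n^{\Omega(\log(1/\eps))}$ of those. With only $O(\log(1/\eps))$ rounds, the side
can be independent of $n$.

\smallskip\noindent
{\bf Origins of the tools.} Lemmas~\ref{lem:estimate} and~\ref{lem:tv} are the
Fourier method of \citet{DKS16a}; the second is a version of Lemma~9 of
\citet{DKS16b}. The idea of searching among sums with few distinct means is also
from the latter paper. The perturbation argument in Lemma~\ref{lem:few} is that of
\citet[Theorem~2.8]{RS22}, which extends \citet{Rie12}. For sums of Bernoullis,
statements of this kind go back to \citet{Hoe56} when the mean is prescribed; see
\citet{Mat22} for several moments. The pruning is the standard one from knapsack
approximation schemes \citep{IK75}, and dynamic programming over power sums appears
in \citet{DP15} and \citet{DKS16c}. Our contribution is to apply both the extreme
point argument and the dynamic program to the Fourier coefficients themselves. This
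removes the passage to power sums and the separate treatment of large variance. All
four lemmas are proved in full below.

\section{Preliminaries}\label{sec:prelim}

For integer random variables,
$\dtv(Y,Y')=\frac12\sum_x|\Pr[Y=x]-\Pr[Y'=x]|$. Whenever we add random variables,
the summands are independent. A \emph{sum of Bernoullis} is specified by its list of
means, and its \emph{size} is the length of the list. Thus $\Bin(m,q)$ has size $m$;
we allow $m=0$. We use Bernstein's inequality \citep[see][Chapter~2]{BLM13}: if $Y$
is a sum of Bernoullis and $t>0$, then
\begin{equation}\label{eq:bernstein}
\Pr\bigl[|Y-\E Y|\ge t\bigr]\le 2\exp\Bigl(-\frac{t^2}{2\Var(Y)+2t/3}\Bigr).
\end{equation}

Fix an integer $k\ge 8$ with $e^{-k^2/4}\le\eps/8$ and $k=O(\sqrt{\log(1/\eps)})$,
and put
\[
L=2k^2,\qquad d=2L+3 .
\]
Both $L$ and $d$ are $O(\log(1/\eps))$. The algorithm will choose an integer
\emph{scale} $s\ge k$ from its samples. Given $s$, let $M=4ks$ and
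$\omega=e^{2\pi\mathrm{i}/M}$, and write $\widehat Y(j)=\E[\omega^{jY}]$.

\begin{definition}[Sketch]
The \emph{sketch} of $Y$ is the vector
\[
\Phi(Y)=\Bigl(\frac{\E Y}{s},\ \min\Bigl\{\frac{\Var(Y)}{s^2},2\Bigr\},\
\widehat Y(1),\dots,\widehat Y(L)\Bigr)\in\R^2\times\C^L\cong\R^{d-1}.
\]
The \emph{sketch distance} is $\rho(Y,Y')=\|\Phi(Y)-\Phi(Y')\|$, in the Euclidean
norm.
\end{definition}

Replacing $Y$ by $Y+Z$ acts on the coordinates of the sketch by the maps
$x\mapsto x+\E Z/s$, $x\mapsto\min\{x+\Var(Z)/s^2,2\}$ and
$x\mapsto\widehat Z(j)x$. Each is $1$-Lipschitz, so
$\rho(Y+Z,Y'+Z)\le\rho(Y,Y')$. By the triangle inequality,
\begin{equation}\label{eq:add}
\rho(Y+Z,\,Y'+Z')\le\rho(Y,Y')+\rho(Z,Z').
\end{equation}

\section{Learning a sum of Bernoullis from $O(\log(1/\eps)/\eps^2)$ samples}

\subsection{Learning with respect to sketch distance}

Let $N=\lceil 10(L+4)(32/\eps)^2\rceil$. Draw $3N$ independent samples
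$U_t,V_t,W_t$ ($1\le t\le N$) of $X$, and compute in turn
\begin{equation}\label{eq:estimates}
a=\frac1N\sum_t U_t,\quad
v=\frac1{2N}\sum_t(U_t-V_t)^2,\quad
s=\max\{k,\lceil\sqrt v\,\rceil\},\quad
c_j=\frac1N\sum_t\omega^{jW_t}.
\end{equation}
From now on all sketches use this scale $s$. Our estimate of $\Phi(X)$ is
\[
\tau=(a/s,\ v/s^2,\ c_1,\dots,c_L).
\]
Note that $v/s^2\le1$.

\begin{lemma}[Estimating the sketch]\label{lem:estimate}
With probability at least $9/10$ we have $\|\Phi(X)-\tau\|\le\eps/8$.
\end{lemma}

\begin{proof}
Let $\mu=\E X$, $\sigma^2=\Var(X)$ and $w=1+\sigma^2$. The estimate $a$ has mean
$\mu$ and variance at most $w/N$. The difference $U_t-V_t$ is a sum of independent
centered $\{-1,0,1\}$-valued variables with total variance $2\sigma^2$. Expanding
its fourth power gives $\E(U_t-V_t)^4\le2\sigma^2+3(2\sigma^2)^2\le12w^2$. So $v$
has mean $\sigma^2$ and variance at most $3w^2/N$. Conditioned on $s$, each $c_j$
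has mean $\widehat X(j)$ and variance at most $1/N$. Hence
\[
R=\frac{(a-\mu)^2}{w}+\frac{(v-\sigma^2)^2}{w^2}
+\sum_{j=1}^L|c_j-\widehat X(j)|^2
\]
has expectation at most $(L+4)/N$. By Markov's inequality, $R\le(\eps/32)^2$ with
probability at least $9/10$. In that event $|v-\sigma^2|\le w/2$, so
$w\le2(1+v)\le4s^2$. Capping $\sigma^2/s^2$ at $2$ can only move it closer to
$v/s^2$. Therefore $\|\Phi(X)-\tau\|^2\le16R\le(\eps/8)^2$.
\end{proof}

\subsection{From sketch distance to total variation distance}

The next lemma reduces learning to finding a sum of Bernoullis whose sketch is near
$\tau$. It holds for every outcome of the samples. The proof is a Fourier
calculation, which we postpone to Section~\ref{sec:tvproof}.

\begin{lemma}[Close sketches give close distributions]\label{lem:tv}
If $Y$ and $Y'$ are sums of Bernoullis whose sketches are both within $\eps/4$ of
$\tau$, then $\dtv(Y,Y')\le\eps$.
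\end{lemma}

\subsection{Matching the sketch with a few binomials}

\begin{lemma}[A few binomials suffice]\label{lem:few}
There is a sum $Z$ of $d$ binomials, of total size at most $n$, with
$\Phi(Z)=\Phi(X)$.
\end{lemma}

\begin{proof}
For $q\in[0,1]^n$, the sum of Bernoullis with means $q_1,\dots,q_n$ has probability
generating function $G_q(z)=\prod_i\bigl(1+q_i(z-1)\bigr)$. Its sketch is determined
by its first two moments and the real and imaginary parts of $L$ Fourier
coefficients. These are $d-1$ real linear functionals of $G_q$. Call $q$
\emph{feasible} if they take the same values as they do for $X$. The feasible set is
nonempty and compact, so we may choose a feasible $q$ that maximizes $\|G_q\|^2$, the
sum of the squared coefficients of $G_q$.

Suppose that $q$ has $d$ distinct entries in $(0,1)$, say $q_1,\dots,q_d$. Let
$b=(b_1,\dots,b_d)$ be their elementary symmetric polynomials. Then
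\[
G_q(z)=\Bigl(1+\sum_{r=1}^d b_r(z-1)^r\Bigr)\prod_{i>d}\bigl(1+q_i(z-1)\bigr).
\]
With $q_{d+1},\dots,q_n$ held fixed, the right side is an injective affine function
of $b\in\R^d$. So there is a line through $b$ on which our $d-1$ functionals are
constant, and the squared norm is strictly convex on this line. The polynomial
$t^d-b_1t^{d-1}+\cdots+(-1)^db_d$ changes sign at each of $q_1,\dots,q_d$, so it
still has $d$ distinct roots in $(0,1)$ after any small enough change in $b$. Thus
all points of the line near $b$ come from feasible vectors. A strictly convex
function on a line has no local maximum, which contradicts the choice of $q$.

Hence $q$ takes at most $d-1$ distinct values in $(0,1)$, and at most $d$ distinct
nonzero values. To obtain $Z$, discard the zero entries, group equal entries into
binomials, and add binomials of size $0$ if needed.
\end{proof}

\subsection{Searching among sums of a few binomials}

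Let $T=\lceil32d^2/\eps\rceil$ and $\gamma=d/T$, so that $d\gamma\le\eps/32$.
Partition $\R^{d-1}$ into a grid of cubes of side $1/T$, called \emph{cells}. Each
cell has diameter at most $\gamma$.

\begin{definition}[Pruning]
Let $\mathcal F$ be a finite family of sums of Bernoullis. Group its members by the
cell that contains their sketch. The family $\Prune(\mathcal F)$ consists of one
member of smallest size from each group.
\end{definition}

Let $\A_0$ contain only the empty sum, and define
\begin{equation}\label{eq:lists}
\begin{aligned}
\B&=\Prune\bigl\{\Bin\bigl(m,\ell/(nT)\bigr)\ :\
   m\in\{0,\dots,n\},\ \ell\in\{0,\dots,nT\}\bigr\},\\
\A_r&=\Prune\bigl\{Y+B\ :\ Y\in\A_{r-1},\ B\in\B,\
   Y+B\text{ has size at most }n\bigr\}\qquad(1\le r\le d).
\end{aligned}
\end{equation}
Say that $Y$ is a \emph{$\delta$-substitute} for $Z$ if $\rho(Y,Z)\le\delta$ and the
size of $Y$ is at most that of $Z$. Every member of $\mathcal F$ has a
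$\gamma$-substitute in $\Prune(\mathcal F)$.

\begin{lemma}[Correctness of pruning]\label{lem:list}
For $0\le r\le d$, every sum of $r$ binomials of total size at most $n$ has a
$3r\gamma$-substitute in $\A_r$.
\end{lemma}

\begin{proof}
Two single Bernoullis with means $q$ and $q'$ are at sketch distance at most
$\sqrt{2+4L}\,|q-q'|\le d\,|q-q'|$. By \eqref{eq:add}, rounding $q$ to a multiple of
$1/(nT)$ therefore moves the sketch of $\Bin(m,q)$ by at most $\gamma$ when
$m\le n$. So every binomial of size at most $n$ has a $2\gamma$-substitute in $\B$.

We now use induction on $r$; the case $r=0$ is trivial. Take a
$3(r-1)\gamma$-substitute $Y\in\A_{r-1}$ for the sum of the first $r-1$ binomials,
and a $2\gamma$-substitute $B\in\B$ for the last one. By \eqref{eq:add}, $Y+B$ is a
$(3r-1)\gamma$-substitute for the whole sum. In particular it has size at most $n$,
so it in turn has a $\gamma$-substitute in $\A_r$.
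\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\sc Algorithm}
\begin{enumerate}
\item Draw $3N$ samples and compute $s$ and $\tau$ using \eqref{eq:estimates}.
\item Compute $\B,\A_1,\dots,\A_d$ using \eqref{eq:lists}.
\item Choose $Y\in\A_d$ minimizing $\|\Phi(Y)-\tau\|$. Output its list of means,
padded with zeros to length $n$.
\end{enumerate}
\end{minipage}}
\end{center}

\noindent{\bf Correctness.} The algorithm uses $3N=O(\log(1/\eps)/\eps^2)$ samples.
By Lemma~\ref{lem:estimate}, with probability at least $9/10$ we have
$\|\Phi(X)-\tau\|\le\eps/8$; assume that this holds. By Lemmas~\ref{lem:few}
and~\ref{lem:list}, some member of $\A_d$ is within sketch distance
$3d\gamma\le3\eps/32$ of $X$. Hence the chosen $Y$ satisfies
\begin{equation}\label{eq:final}
\|\Phi(Y)-\tau\|\le\eps/8+3\eps/32=\eps/4-\eps/32,
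\end{equation}
and Lemma~\ref{lem:tv} gives $\dtv(X,Y)\le\eps$.

\smallskip\noindent{\bf Precision.} It is enough to compute each real coordinate of
$\tau$ and of every sketch to within $1/T$. Two sketches assigned to the same cell
are then within $3\sqrt d/T\le\gamma$ of each other, which is all that
Lemma~\ref{lem:list} uses. Step~3 misses the minimum by at most
$4\sqrt d/T\le\eps/32$, which \eqref{eq:final} allows.

\smallskip\noindent{\bf Running time.} The first coordinate of a sketch lies in
$[0,n]$, and every other real coordinate lies in a fixed interval of length $2$. So
each pruned family has at most $nQ$ members, where
$Q=(3T)^d=(1/\eps)^{O(\log(1/\eps))}$. Step~2 therefore examines at most
$(n+1)(nT+1)+d(nQ)^2$ candidates.

We store a candidate as a list of at most $d$ pairs $(m,q)$. Its mean, variance and
Fourier coefficients are $\sum mq$, $\sum mq(1-q)$ and $\prod(1-q+q\omega^j)^m$. By
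repeated squaring with $O(\log(nT))$-bit numbers, these can be computed to the
required precision in time $\poly(\log n,1/\eps)$. Pruning is done by sorting the
candidates by cell. The total time is thus
$n^2Q^2\cdot\poly(\log n,1/\eps)\le n^{5/2}K$ for some
$K=(1/\eps)^{O(\log(1/\eps))}$. Finally, $n^{5/2}K$ is at most $n^3$ if
$K\le\sqrt n$, and at most $K^6$ otherwise. This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}\label{sec:tvproof}

Recall that $Y$ and $Y'$ are sums of Bernoullis with sketches within $\eps/4$ of
$\tau$. We first prove two bounds for $Y$; they hold equally for $Y'$. The second
coordinate of $\Phi(Y)$ is at most $v/s^2+1/4<2$, so it is not capped, and
\[
|\E Y-a|\le s/4,\qquad|\Var(Y)-v|\le s^2/4 .
\]

\noindent{\bf The tails are small.} Let $I$ be the set of the $M$ integers in
$[a-2ks,\,a+2ks)$. If $Y\notin I$ then $|Y-\E Y|\ge ks$. Since $\Var(Y)\le5s^2/4$
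and $k\le s$, inequality \eqref{eq:bernstein} gives
\begin{equation}\label{eq:tail}
\Pr[Y\notin I]\le2\exp\Bigl(-\frac{k^2s^2}{5s^2/2+2s^2/3}\Bigr)
\le2e^{-k^2/4}\le\eps/4 .
\end{equation}

\noindent{\bf The high frequencies are small.} Suppose that $L<|j|\le M/2$. This
forces $s>k\ge8$, so $s=\lceil\sqrt v\,\rceil$ and $v>(s-1)^2\ge3s^2/4$. Hence
$\Var(Y)\ge s^2/2$. Let $q_i$ be the means of the summands of $Y$. Using
$|\sin(\pi j/M)|\ge2|j|/M$, we get
\begin{equation}\label{eq:high}
|\widehat Y(j)|^2=\prod_i\Bigl(1-4q_i(1-q_i)\sin^2\frac{\pi j}{M}\Bigr)
\le\exp\Bigl(-\frac{16j^2\,\Var(Y)}{M^2}\Bigr)\le e^{-j^2/L}\le e^{-|j|}.
\end{equation}

Now let $Y_I$ and $Y'_I$ be the elements of $I$ congruent modulo $M$ to $Y$ and
$Y'$. This reduction does not change the Fourier coefficients. By the
Cauchy--Schwarz inequality and Plancherel's identity on $\mathbb Z/M\mathbb Z$,
\[
4\,\dtv(Y_I,Y'_I)^2\le M\sum_{x\in I}\bigl(\Pr[Y_I=x]-\Pr[Y'_I=x]\bigr)^2
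=\sum_{-M/2<j\le M/2}|\widehat Y(j)-\widehat{Y'}(j)|^2 .
\]
The term $j=0$ vanishes. By conjugate symmetry, the terms with $1\le|j|\le L$
contribute at most $2\rho(Y,Y')^2\le\eps^2/2$. By \eqref{eq:high}, the remaining
terms contribute at most $8\sum_{j>L}e^{-j}\le8e^{-L}\le8(\eps/8)^8\le\eps^2/2$. So
$\dtv(Y_I,Y'_I)\le\eps/2$, and by \eqref{eq:tail},
\[
\dtv(Y,Y')\le\Pr[Y\notin I]+\dtv(Y_I,Y'_I)+\Pr[Y'\notin I]\le\eps .
\]
This proves the lemma. \qed

\section{Conclusion and open problems}

Proper learning of sums of Bernoullis reduces to a knapsack-type search over
$O(\log(1/\eps))$ binomials, guided by their Fourier coefficients. Two questions
about this search remain.

\medskip\noindent{\bf An equally simple learner in sublinear time?} Our running time
is nearly quadratic in $n$, because we list binomials of every size and keep partial
sums of every mean. Can the polylogarithmic dependence on $n$ achieved by
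\citet{DDS12} be recovered without lengthening the proof?

\medskip\noindent{\bf Proper learning in polynomial time?} The best dependence on
$\eps$ that we know of is the bound $(1/\eps)^{O(\log\log(1/\eps))}$ of
\citet{DKS16b}. By Lemmas~\ref{lem:estimate} and~\ref{lem:tv}, a
$\poly(n,1/\eps)$-time learner would follow from a polynomial-time method for
finding a sum of $n$ Bernoullis whose sketch is within $\eps/4$ of a given vector,
under the promise that one exists within $\eps/8$. Is there such a method?

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Daskalakis et~al.(2011)]{DDS11}
C.~Daskalakis, I.~Diakonikolas and R.~A. Servedio.
Learning transformed product distributions. arXiv:1103.0598, 2011.

\bibitem[Daskalakis et~al.(2012)]{DDS12}
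C.~Daskalakis, I.~Diakonikolas and R.~A. Servedio.
Learning Poisson binomial distributions.
In \emph{STOC}, pages 709--728, 2012. Full version: arXiv:1107.2702.

\bibitem[Daskalakis and Papadimitriou(2015)]{DP15}
C.~Daskalakis and C.~Papadimitriou.
Sparse covers for sums of indicators.
\emph{Probability Theory and Related Fields}, 162:679--705, 2015. arXiv:1306.1265.

\bibitem[Diakonikolas et~al.(2016a)]{DKS16a}
I.~Diakonikolas, D.~M. Kane and A.~Stewart.
Optimal learning via the Fourier transform for sums of independent integer random
variables. In \emph{COLT}, pages 831--849, 2016. arXiv:1505.00662.

\bibitem[Diakonikolas et~al.(2016b)]{DKS16b}
I.~Diakonikolas, D.~M. Kane and A.~Stewart.
Properly learning Poisson binomial distributions in almost polynomial time.
In \emph{COLT}, pages 850--878, 2016. Numbering follows arXiv:1511.04066.

\bibitem[Diakonikolas et~al.(2016c)]{DKS16c}
I.~Diakonikolas, D.~M. Kane and A.~Stewart.
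The Fourier transform of Poisson multinomial distributions and its algorithmic
applications. In \emph{STOC}, 2016. arXiv:1511.03592.

\bibitem[Hoeffding(1956)]{Hoe56}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 27(3):713--721, 1956.

\bibitem[Ibarra and Kim(1975)]{IK75}
O.~H. Ibarra and C.~E. Kim.
Fast approximation algorithms for the knapsack and sum of subset problems.
\emph{Journal of the ACM}, 22(4):463--468, 1975.

\bibitem[Mattner(2022)]{Mat22}
L.~Mattner.
Extreme expectations of Bernoulli convolutions given their first few moments are
attained at shifted convolutions of as few binomials. Preprint, 2022.

\bibitem[Riener(2012)]{Rie12}
C.~Riener.
On the degree and half-degree principle for symmetric polynomials.
\emph{Journal of Pure and Applied Algebra}, 216(4):850--856, 2012. arXiv:1001.4464.

\bibitem[Riener and Schabert(2022)]{RS22}
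C.~Riener and R.~Schabert.
Linear slices of hyperbolic polynomials and positivity of symmetric polynomial
functions. arXiv:2203.08727, 2022.

\end{thebibliography}

\end{document}
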